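# The Price of Decentralization in Differentially Private Optimization under the Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately $n\ge2$ agents can minimize the average of smooth, possibly nonconvex cost functions on $\mathbb R^d$ when all their messages are observed. The average satisfies the Polyak–Łojasiewicz condition with constant $\mu$ and condition number $\kappa$. The messages must be $\epsilon$-differentially private for all smooth local costs whose gradients differ by at most $\delta$. Suppose that $\kappa$ and $d$ are at least polylogarithmic in $n\kappa d$ and that $n\epsilon$ is at most $\kappa d$ divided by such a factor. We prove that every algorithm has worst-case excess cost $\tilde\Omega(\kappa^2d^2\delta^2/(\mu n^2\epsilon^2))$, even when the minimizer is unique. Up to logarithms, this is $\kappa^2$ times what a trusted curator achieves on such problems. A linearly convergent algorithm with any contractive compressor matches the bound, up to logarithms, for bounded $n$. If the local smoothness constants may exceed the global one by a factor $\sqrt n$, the lower bound gains a factor $n$ and is matched for every $n$. The same proof gives lower bounds for concentrated privacy and for the number of transmitted bits.

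## 1. Introduction

In distributed optimization, agents connected by a network minimize the average of cost functions that are known only locally. The messages they exchange can expose these functions to an eavesdropper, and they consume bandwidth. Differential privacy and compression are the usual remedies.

Huang et al. (2015) obtained differential privacy by perturbing the transmitted states, and Nozari et al. (2018) by perturbing the functions. Ding et al. (2022) combined privacy with linear convergence. Xie et al. (2023a) retained both properties under biased but contractive compressors, and Xie et al. (2023b) replaced strong convexity by the Polyak–Łojasiewicz (PL) condition.

The infinite-horizon guarantees of the last three works require adjacent cost functions to differ by an affine function, as does the recent one of Maithripala et al. (2026). Without this restriction, Xie et al. (2023b) add up the privacy losses of the iterations. Halving the error takes about $\kappa$ iterations, so such accounting multiplies the noise by $\kappa$ and the excess cost by $\kappa^2$. It is natural to ask whether a better algorithm or analysis can avoid this loss.

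Existing lower bounds do not answer this question. Those obtained from private mean estimation (Duchi et al., 2018; Lowy and Razaviyayn, 2023) do not grow with $\kappa$. Neither do the bit lower bounds of Tsitsiklis and Luo (1987) and Korhonen and Alistarh (2021). The PL lower bounds of Yue et al. (2023) and Masiha et al. (2026) concern gradient oracles, whereas an agent knows its entire cost function and may transmit anything about it.

We show that under the PL condition the loss is unavoidable. The main contributions are as follows. The lower bounds assume that $\kappa$ and $d$ are at least polylogarithmic in $n\kappa d$.

1. Every algorithm that reduces the cost gap by a polylogarithmic factor has information cost $\tilde\Omega(\kappa d)$ (Theorem 2). There is no restriction on local computation, message format or running time. In particular, it transmits $\tilde\Omega(\kappa d)$ bits.
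2. Unless $n\epsilon$ is nearly as large as $\kappa d$, every $\epsilon$-differentially private algorithm has excess cost $\tilde\Omega(\kappa^2d^2\delta^2/(\mu n^2\epsilon^2))$ on some problem with a unique minimizer (Theorem 3). On all such problems a curator achieves $\tilde O(d^2\delta^2/(\mu n^2\epsilon^2))$ (Proposition 1).
3. A compressed noisy gradient method matches the lower bound up to logarithms when $n$ is bounded (Theorem 1). For sufficiently large local smoothness constants, the lower bound improves and the method matches it for all $n$.

The hard local costs are nonconvex. We make no claim of a similar lower bound for strongly convex costs.

The proof uses several known tools. McGregor et al. (2010) observed that privacy bounds information cost. We use the Hellinger inequality of Bar-Yossef et al. (2004), add Gaussian noise to the inputs as in Braverman et al. (2016), and compare Fisher and mutual information as in Barnes and Özgür (2021). Hidden paths are familiar from local search (Hubáček and Yogev, 2017; Babichenko et al., 2019). Our sign argument follows Carmon et al. (2020), and our reuse of coordinates resembles the pebbling of Bennett (1989). The new ingredient is a multiscale PL function that hides about $\kappa$ successive secrets in gradients of essentially one size and can be shared additively among the agents.

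Section 2 formulates the problem, Section 3 presents the results, and Section 4 concludes. The longer proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_\infty$ is the maximum norm. $I(\cdot\,;\cdot)$ is mutual information in nats. $\mathrm{TV}$ is total variation distance, and $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$ is squared Hellinger distance, so that $\mathrm{TV}\le\sqrt2H$. Constants in $O(\cdot)$ are absolute, and $\tilde O,\tilde\Omega$ hide powers of $\log(2n\kappa d)$.

## 2. Preliminaries and Problem Formulation

### 2.1 Distributed Optimization

Each of $n\ge2$ agents holds a function $f_i:\mathbb R^d\to\mathbb R$. Write $\mathcal S=(f_1,\dots,f_n)$. The agents want to minimize $f=\frac1n\sum_if_i$.

**Assumption 1.** Each $f_i$ is $\bar L$-smooth, that is, $\nabla f_i$ is $\bar L$-Lipschitz.

**Assumption 2.** The average $f$ is $L$-smooth, attains its minimum $f^*$, and satisfies
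$$\|\nabla f(x)\|^2\ge2\mu\,(f(x)-f^*)\quad\text{for all }x,$$
where $0<\mu\le L\le\bar L$.

Set
$$\kappa=L/\mu,\qquad\chi=\min\{\bar L/L,\sqrt n\},\qquad\Lambda=\lceil\log_2(2n\kappa d)\rceil .$$
The usual setting has $L=\bar L$ and $\chi=1$. By Karimi et al. (2016, Theorem 2), if the minimizer $x^*$ is unique, Assumption 2 implies
$$f(x)-f^*\ge\tfrac\mu2\|x-x^*\|^2.\tag{1}$$

### 2.2 Communication Model

The agents communicate over a connected undirected graph, and an eavesdropper sees every message. The lower bounds allow every agent to hear every message, so they hold on all graphs.

Agent $i$ holds a private variable $\omega_i$, consisting of $f_i$ and an independent random seed. An *algorithm* produces a finite or infinite transcript $\Pi=(\Pi_0,\Pi_1,\dots)$, where $\Pi_0$ is public randomness. The agents speak in turn, and each message is a measurable function of the sender's $\omega_i$ and the earlier messages. The output $\hat x$ is the estimate of agent 1, and may be any measurable function of $(\Pi,\omega_1)$.

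**Definition 1.** The *information cost* $\mathrm{IC}(\mathcal F)$ of an algorithm on a family $\mathcal F$ of functions is the supremum of $I(\mathcal S;\Pi)$ over independent random $f_1,\dots,f_n\in\mathcal F$.

### 2.3 Compression Method

The following assumption is used only in the upper bound.

**Assumption 3.** The possibly random compressor $C$ satisfies $\mathbb E\|C(x)-x\|^2\le\varphi\|x\|^2$ for some $\varphi\in[0,1)$ and all $x$.

### 2.4 Differential Privacy

The distance between two functions is $\sup_x\|\nabla f_i(x)-\nabla f_i'(x)\|$. Two function sets are *$\delta$-adjacent* if they differ at only one agent, by a distance of at most $\delta$.

**Definition 2.** An algorithm is *$\epsilon$-differentially private* if
$$\mathbb P_{\mathcal S}(\Pi\in E)\le e^\epsilon\,\mathbb P_{\mathcal S'}(\Pi\in E)$$
for every event $E$ and all $\delta$-adjacent $\mathcal S,\mathcal S'$ satisfying Assumption 1. It is *$\rho$-zCDP* (Bun and Steinke, 2016) if, for all such pairs and all $t>1$, the Rényi divergence of order $t$ between the two laws is at most $\rho t$.

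**Remark 1.** Privacy is required whether or not Assumption 2 holds, since no agent can check that assumption locally. The lower bounds use this requirement, and both upper bounds meet it.

## 3. Main Results

We first give a distributed and a centralized upper bound, both by standard methods. We then construct the hard functions and prove the lower bounds.

### 3.1 Algorithm Description and Upper Bounds

Let $q=1-1/(16\kappa)$, and choose an integer $J\ge1$ with $\varphi^J\le\frac1{16}\min\{1/n,L^2/\bar L^2\}$.

**Algorithm 1.** Fix a horizon $T$, and set $x(0)=0$ and $y_i^c(-1)=0$. For $k=0,\dots,T-1$, each agent $i$ does the following.

1. Compute $y_i^a(k)=\nabla f_i(x(k))+\eta_i(k)$, where $\eta_i(k)$ is fresh noise.
2. Starting from $y=y_i^c(k-1)$, repeat $y\leftarrow y+C(y_i^a(k)-y)$ exactly $J$ times, and call the result $y_i^c(k)$. The compressed increments are relayed to all agents.
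3. Set $x(k+1)=x(k)-\frac1{2Ln}\sum_jy_j^c(k)$.

For pure privacy, $\eta_i(k)$ has density proportional to $e^{-\epsilon_k\|\eta\|/\delta}$, where $\epsilon_k=\epsilon(1-q)q^{T-1-k}$. For zCDP, $\eta_i(k)\sim\mathcal N(0,\frac{\delta^2}{2\rho_k}I)$, where $\rho_k=\rho(1-q^2)q^{2(T-1-k)}$.

**Theorem 1.** *Algorithm 1 is $\epsilon$-differentially private or $\rho$-zCDP, respectively. Under Assumptions 1–3,*
$$\mathbb Ef(x(T))-f^*\le\Big(1-\frac1{4\kappa}\Big)^TV_0+
\begin{cases}\dfrac{2304\,\kappa^2d(d+1)\delta^2}{\mu n\epsilon^2}&\text{(pure)},\\[2mm]\dfrac{72\,\kappa d\,\delta^2}{\mu n\rho}&\text{(zCDP)},\end{cases}$$
*where $V_0=f(0)-f^*+\frac1{nL}\sum_i\|\nabla f_i(0)\|^2$.*

*Proof.* See Appendix A. ∎

A curator who sees $\mathcal S$ and publishes only $\hat x$ can use the gradient-norm mechanism of Reimherr and Awan (2019).

**Proposition 1.** *There is an $\epsilon$-differentially private curator such that, whenever Assumption 2 holds and the minimizer is unique,*
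$$\mathbb Ef(\hat x)-f^*\le\frac{8(1+d\ln2\kappa)^2\delta^2}{\mu n^2\epsilon^2}.$$

*Proof.* Let $\tau=2\delta/(n\epsilon)$. Sample $\hat x$ with density proportional to $e^{-\|\nabla f(x)\|/\tau}$, or return $0$ if this function is not integrable. Adjacency changes the function by a factor of at most $e^{\epsilon/2}$, which proves privacy.

By (1) and Assumption 2, $\mu\|x-x^*\|\le\|\nabla f(x)\|\le L\|x-x^*\|$. Hence $X=\|\nabla f(\hat x)\|/(2\tau)$ satisfies
$$\mathbb Ee^X\le\frac{\int e^{-\mu\|x\|/(2\tau)}dx}{\int e^{-L\|x\|/\tau}dx}=(2\kappa)^d.$$
Since $\ln^2$ is concave on $[e,\infty)$, we have $\mathbb E(1+X)^2\le(1+d\ln2\kappa)^2$. The PL inequality completes the proof. ∎

### 3.2 Construction of the Hard Cost Functions

Fix an integer $1\le h\le\Lambda$ and let $b=10\Lambda$. Consider the complete binary tree with root $o$ at level $h$ and leaves at level $0$. It has $N=2^{h+1}-1$ nodes. The left and right children of $\nu$ are $\nu0$ and $\nu1$. We order the nodes in post-order: left subtree, right subtree, then the node itself. Each node has a secret *key* $u_\nu\in\{\pm1\}^b$, and we write $\mathbf u=(u_\nu)$.

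A point of $\mathbb R^{d_0}$, where $d_0=(2h+1)b\le30\Lambda^2$, consists of $2h+1$ *registers* in $\mathbb R^b$. One belongs to the root. At each level $j<h$, one is shared by all left children and one by all right children. For a node $\nu$ at level $j$, let $s_\nu$ be its register divided by $2^j$.

Fix two $C^2$ functions with bounded first and second derivatives:

- $\theta$ equals $0$ on $(-\infty,0]$, increases strictly on $[0,1]$, and equals $1$ on $[1,\infty)$.
- $\psi$ is odd, nondecreasing and concave on $[0,\infty)$, with $|\psi|\le3$ and $\psi(t)=t$ on $[-2,2]$.

With $l$ ranging over $1,\dots,b$, define
$$g_\nu=\prod_l\theta(u_{\nu,l}s_{\nu,l}-1),\qquad\hat g_\nu=\prod_l\theta(|s_{\nu,l}|-1),$$
$$e_\nu=\prod_l\theta(u_{\nu,l}s_{\nu,l}),\qquad\pi_\nu=3b+\sum_lu_{\nu,l}\psi(s_{\nu,l}).$$
Thus $g_\nu$ detects that the register holds the correct key, $\hat g_\nu\ge g_\nu$ detects that it holds some key, and $\pi_\nu\in[0,6b]$ increases toward the correct key. For $\nu$ at level $j$, define recursively
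$$\begin{aligned}B_\nu&=R_{\nu0}+g_{\nu0}R_{\nu1}+2^jg_{\nu0}g_{\nu1}\pi_\nu,\\R_\nu&=(1-\hat g_\nu)B_\nu+2^j\big(6b(2j+1)g_\nu+e_\nu\pi_\nu\big).\end{aligned}\tag{2}$$
At a leaf we use $R_{\nu0}=R_{\nu1}=0$ and $g_{\nu0}=g_{\nu1}=1$. Induction on $j$ gives
$$0\le B_\nu\le6b(2j+1)2^j,\qquad0\le R_\nu\le12b(j+1)2^j.\tag{3}$$

Let $P$ be the sum of $\|y\|^2/2^{j+3}$ over all registers $y$, where $j$ is the level of $y$. The hard function is $P-R_o$.

Informally, the gradient points toward a key once the keys of both children are in place. The node's own register then records the progress and frees the lower registers. Both the reward and the length scale roughly double at each level, so the slopes are comparable at all levels.

To share this function among agents, we write it as a linear combination of fixed functions. Let $\mathrm{Left}(\nu)$ consist of the left siblings of $\nu$ and of its ancestors, and put
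$$W_\nu=\prod_{\nu'\text{ proper ancestor of }\nu}(1-\hat g_{\nu'})\prod_{\nu'\in\mathrm{Left}(\nu)}g_{\nu'}.$$
We define two kinds of *atoms* at each node $\nu$ of level $j$.

- For every possible choice of keys on $\mathrm{Left}(\nu)\cup\{\nu\}$, there is a *lock*
$$2^jW_\nu\big(6b(2j+1)g_\nu+e_\nu\pi_\nu\big).$$
- For every possible choice of keys on $\mathrm{Left}(\nu)$ and the children of $\nu$, there are $b+1$ *hints*
$$2^jW_\nu(1-\hat g_\nu)g_{\nu0}g_{\nu1}\psi_l,\qquad\psi_0=3b,\quad\psi_l=\psi(s_{\nu,l})\ \ (1\le l\le b).$$

Each atom is computed with the chosen keys, which we say it *lists*. Denote the atoms by $\phi_v$, and set
$$\Phi_a=P-\sum_va_v\phi_v.$$
Unrolling (2) gives $P-R_o=\Phi_{z(\mathbf u)}$ for the following coefficients. An atom whose listed keys disagree with $\mathbf u$ has coefficient $0$. Otherwise its coefficient is $u_{\nu,l}$ if it is hint $l\ge1$ of $\nu$, and $1$ in the remaining cases.

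**Lemma 1.** *There is an absolute constant $C_0\ge1$ such that, with $G=C_0\Lambda^4$ and $\|a\|_\infty\le1$, the function $U=\sum_va_v\phi_v$ satisfies $|U|\le2^hG$, $\|\nabla U\|\le G$ and $\|\nabla^2U\|\le G$ everywhere.*

**Lemma 2.** *If $\|a-z(\mathbf u)\|_\infty\le1/(8G)$, then $\Phi_a$ satisfies the PL inequality with constant $1/(2000\,G^22^h)$. It has a unique minimizer, whose root register $y$ satisfies $u_{o,l}y_l\ge2^{h+1}$ for every $l$.*

*Proof of Lemmas 1 and 2.* See Appendix B. ∎

### 3.3 Lower Bounds

**Theorem 2.** *There is an absolute constant $c$ with the following property. Suppose $\min\{\kappa,d\}\ge\Lambda^c$, and put*
$$I_0=\chi^2\kappa d/\Lambda^c.$$
*For every $D>0$ there is a convex family $\mathcal F$ of $\bar L$-smooth functions, with pairwise distances at most $D$, such that the following holds. For every algorithm with $\mathrm{IC}(\mathcal F)\le I_0$, some $\mathcal S\in\mathcal F^n$ satisfies Assumption 2, has a unique minimizer, and has*
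$$\mathbb E\|\hat x-x^*\|^2\ge\frac1{\Lambda^c}\max\Big\{\frac{D^2}{\chi^2\mu^2},\ \frac{f(0)-f^*}\mu\Big\}.$$

*Proof.* See Appendix C. ∎

Privacy and compression both limit the information cost, which gives the main result.

**Theorem 3.** *Suppose $\min\{\kappa,d\}\ge\Lambda^c$. For every algorithm of each type below, the stated inequality holds on some function set that satisfies Assumptions 1–2 and has a unique minimizer.*

*(a) If the algorithm is $\epsilon$-differentially private and $n\epsilon\le I_0$, then*
$$\mathbb Ef(\hat x)-f^*\ge\frac{\chi^2\kappa^2d^2\delta^2}{8\Lambda^{3c}\,\mu n^2\epsilon^2}.$$

*(b) If it is $\rho$-zCDP and $n\rho\le I_0$, then*
$$\mathbb Ef(\hat x)-f^*\ge\frac{\kappa d\,\delta^2}{8\Lambda^{2c}\,\mu n\rho}.$$

*(c) If it uses at most $I_0$ bits, meaning that $\Pi$ takes at most $2^{I_0}$ values given $\Pi_0$, then*
$$\mathbb Ef(\hat x)-f^*\ge\frac{f(0)-f^*}{2\Lambda^c}>0.$$

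*Proof.* (a) Let $t=\lfloor I_0/(n\epsilon)\rfloor\ge I_0/(2n\epsilon)$, and take $D=t\delta$. Since $\mathcal F$ is convex, any two elements of $\mathcal F^n$ are joined by $nt$ adjacent steps. Their transcript laws have likelihood ratio at most $e^{nt\epsilon}$, so $\mathrm{IC}(\mathcal F)\le nt\epsilon\le I_0$. Apply Theorem 2 and (1).

(b) Let $t=\lfloor\sqrt{I_0/(n\rho)}\rfloor$ and $D=t\delta$. A $\rho$-zCDP algorithm is $t^2\rho$-zCDP across $t$ adjacent steps (Bun and Steinke, 2016). Changing one $f_i$ within $\mathcal F$ therefore gives relative entropy at most $t^2\rho$. By independence,
$$I(\mathcal S;\Pi)\le\sum_iI\big(f_i;\Pi\mid(f_j)_{j\ne i}\big)\le nt^2\rho\le I_0.$$
Conclude as in (a).

(c) Here $I(\mathcal S;\Pi)\le I_0\ln2$. Apply Theorem 2 with any $D$, and then (1). The gap is positive because the minimizers constructed in Appendix C are nonzero. ∎

**Remark 2.** Up to logarithms, the error floor of Theorem 1 exceeds bound (a) by the factor $n/\chi^2$. The two therefore match when $n$ is bounded or $\bar L\ge\sqrt nL$. Bound (b) is matched throughout its range. The quantity $V_0$ is bounded over the hard instances, so a finite horizon makes the transient negligible on all of them.

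**Remark 3.** For $\bar L=L$, bound (a) exceeds that of Proposition 1 by $\kappa^2$, up to logarithms. This already occurs with two agents. The exponent $c$ has not been optimized, so the comparison is asymptotic in $\kappa$.

## 4. Conclusion

We proved an information lower bound for distributed minimization under the PL condition and derived lower bounds for privacy and communication from it. In the regimes of Remark 2, dividing the privacy budget among the iterations of a compressed gradient method is optimal up to logarithms. We did not determine the dependence on $n$ under pure privacy when $\bar L=L$, and we did not treat approximate differential privacy.

## Appendix A. The proof of Theorem 1

The point $x(k)$ is determined by earlier messages. Given these, $y_i^a(k)$ is an $\epsilon_k$-private, or $\rho_k$-zCDP, release of a vector with sensitivity $\delta$. Compression is post-processing. Since $\sum_k\epsilon_k\le\epsilon$ and $\sum_k\rho_k\le\rho$, composition gives privacy.

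For accuracy we use the Lyapunov function of Richtárik et al. (2021). The noise has mean zero and
$$\vartheta_k:=\mathbb E\|\eta_i(k)\|^2=\vartheta\, q^{-2(T-1-k)},$$
where $\vartheta=256\kappa^2d(d+1)\delta^2/\epsilon^2$ in the pure case and $\vartheta\le8\kappa d\delta^2/\rho$ for zCDP. Put
$$\Delta_k=\mathbb Ef(x(k))-f^*,\qquad X_k=\mathbb E\|x(k+1)-x(k)\|^2,\qquad E_k=\tfrac1n\textstyle\sum_i\mathbb E\|y_i^c(k)-y_i^a(k)\|^2,$$
with $E_T=0$.

For $x^+=x-y/(2L)$, smoothness gives
$$f(x^+)\le f(x)-\frac{\|\nabla f(x)\|^2}{4L}-\frac L2\|x^+-x\|^2+\frac{\|y-\nabla f(x)\|^2}{4L}.$$
Consequently,
$$\Delta_{k+1}\le\Big(1-\frac1{2\kappa}\Big)\Delta_k-\frac L2X_k+\frac{E_k+\vartheta_k/n}{2L}.$$
Assumptions 1 and 3 give
$$E_{k+1}\le4\varphi^J(E_k+\bar L^2X_k+2\vartheta_k)\le\frac{E_k}4+\frac{L^2X_k}4+\frac{\vartheta_k}{2n}.$$
Thus $V(k)=\Delta_k+E_k/L$ satisfies
$$V(k+1)\le\Big(1-\frac1{4\kappa}\Big)V(k)+\frac{\vartheta_k}{nL},\qquad V(0)\le V_0+\frac{\vartheta_0}{16nL}.$$
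Since $(1-\frac1{4\kappa})/q^2\le1-\frac1{8\kappa}$, the noise contributes at most $9\kappa\vartheta/(nL)=9\vartheta/(n\mu)$ to $V(T)$. ∎

## Appendix B. The proofs of Lemmas 1 and 2

### B.1 The proof of Lemma 1

Fix a level $j$ and a partial derivative $\partial$ of order $k\le2$. We bound the sum of $|\partial\phi_v|$ over all atoms of level $j$.

Such an atom is $2^j$ times a product of factors that depend on disjoint sets of registers. If $j<h$, the root contributes $1-\hat g_o$. Each level strictly between $j$ and $h$ contributes either $1-\hat g_{\rm left}$ or $g_{\rm left}(1-\hat g_{\rm right})$, the latter with a listed key. The remaining factor depends on levels $j$ and $j-1$. The choices for these factors can be made independently, so the sum factorizes.

At any point, at most one key gives a nonzero value to $g$, $e$ or their derivatives of order at most two. In the scaled coordinates $s$, the contributions are therefore as follows.

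- An undifferentiated level above $j$ contributes at most $1$, because
$$(1-\hat g_{\rm left})+\hat g_{\rm left}(1-\hat g_{\rm right})\le1.$$
- A differentiated level above $j$ contributes $O(1)$. There are at most two such levels.
- Levels $j$ and $j-1$ together contribute $O(b(j+1))=O(\Lambda^2)$.

Returning to the original coordinates multiplies the bound by at most $2^{1-j}$ per differentiation. Hence the sum is $O(\Lambda^22^{j(1-k)})$.

Summing over $j$ bounds $|U|$ by $O(\Lambda^22^h)$, each first partial derivative by $O(\Lambda^3)$, and each second partial derivative by $O(\Lambda^2)$. The claim follows from $d_0\le30\Lambda^2$. ∎

### B.2 Supporting Lemma

**Lemma 3.** *At every point with $g_o<1$, we have $\|\nabla(P-R_o)\|\ge1/4$.*

*Proof.* Call $\nu$ *open* if $g_\nu<1$, all its proper ancestors have $\hat g=0$, and all nodes of $\mathrm{Left}(\nu)$ have $g=1$. The root is open. Choose an open node $\nu$ with no open child, and let $j$ be its level. If $\hat g_\nu=0$, then $g_{\nu0}=1$, since otherwise $\nu0$ would be open. The same reasoning then applies to $\nu1$. Thus
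$$\hat g_\nu=0\quad\Longrightarrow\quad g_{\nu0}g_{\nu1}=1.\tag{4}$$

Now vary only the register of $\nu$. We claim that
$$R_o=\text{const}+R_\nu+\gamma g_\nu\quad\text{for a constant }\gamma\ge0.\tag{5}$$
This is trivial if $\nu=o$. Otherwise, each proper ancestor $\nu'$ has $R_{\nu'}=B_{\nu'}+\text{const}$, and there are three cases.

- If $\nu'0$ is a proper ancestor of $\nu$, then $g_{\nu'0}=0$, so $B_{\nu'}=R_{\nu'0}$.
- If $\nu'1$ is a proper ancestor of $\nu$, then $g_{\nu'0}=\hat g_{\nu'0}=1$ and $g_{\nu'1}=0$. Hence $B_{\nu'}=\text{const}+R_{\nu'1}$.
- If $\nu'$ is the parent of $\nu$, the sibling's $R$ and $g$ do not depend on the varied register. Moreover $g_{\nu'0}=1$ if $\nu=\nu'1$. By (2) and (3), $B_{\nu'}$ has the form (5).

This proves (5).

Put $t_l=u_{\nu,l}s_{\nu,l}$ and choose $l$ minimizing $t_l$. Since $g_\nu<1$, we have $t_l<2$. Let $\partial=2^{-j}\partial/\partial t_l$, which is a derivative in a unit direction. The functions $g_\nu,e_\nu,\pi_\nu$ are nonnegative and nondecreasing in $t_l$. Hence
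$$\partial R_o\ge\big((1-\hat g_\nu)g_{\nu0}g_{\nu1}+e_\nu\big)\psi'(t_l)+\big[6b(2j+1)2^j\,\partial g_\nu-B_\nu\,\partial\hat g_\nu\big].$$
The square bracket is nonnegative. Indeed, if $t_l>0$, then $\hat g_\nu=g_\nu$ nearby and (3) applies. If $t_l\le0$, then $\partial\hat g_\nu\le0$.

Finally, $\partial P=t_l/4$, and there are three cases.

- If $t_l\le-1$, then $\partial(R_o-P)\ge1/4$.
- If $|t_l|\le1$, then $\hat g_\nu=0$, and (4) gives $\partial(R_o-P)\ge3/4$.
- If $1<t_l<2$, then $e_\nu=1$ by the choice of $l$, so $\partial(R_o-P)\ge1/2$. ∎

### B.3 The proof of Lemma 2

Let $\Omega=\{g_o=1\}=\{u_{o,l}s_{o,l}\ge2\text{ for all }l\}$. Outside $\Omega$, Lemmas 1 and 3 give $\|\nabla\Phi_a\|\ge1/8$. Since $\Phi_a$ is coercive, it has a minimizer, and every minimizer lies in $\Omega$.

On $\Omega$, all atoms vanish except the root lock listing $u_o$. That atom is concave on $\Omega$ and has a positive coefficient. Hence $\Phi_a$ is $2^{-h-2}$-strongly convex on the convex set $\Omega$. This gives uniqueness of the minimizer and the PL inequality on $\Omega$.

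Outside $\Omega$, the bound $\|a\|_\infty\le2$ gives
$$\|\nabla P\|\le\|\nabla\Phi_a\|+2G\le17G\|\nabla\Phi_a\|.$$
Also $P\le2^{h+1}\|\nabla P\|^2$. Therefore
$$\Phi_a-\min\Phi_a\le P+4G2^h\le(578G^2+256G)\,2^h\|\nabla\Phi_a\|^2\le1000\,G^22^h\|\nabla\Phi_a\|^2.\qquad∎$$

## Appendix C. The proof of Theorem 2

### C.1 Supporting Lemmas

The next two facts are standard. We include proofs that cover infinite, real-valued transcripts.

**Lemma 4.** *If the parties' private variables are independent, they are conditionally independent given $\Pi$. A party may be a group of agents.*

*Proof.* Suppose the conditional law given the first $t$ messages is a product. Given those messages, the next one is a function of one party's variable. Conditioning on it changes only that party's factor. Induction proves the claim for finite prefixes, and martingale convergence proves it for $\Pi$. ∎

**Lemma 5** (cf. Bar-Yossef et al., 2004). *Let two parties with independent private randomness have inputs $\alpha$ and $\beta$. Let $\mathsf P_{\alpha,\beta}$ be the law of $\Pi$, and let $\mathsf Q_{\alpha,\beta}$ be the joint law of $\Pi$ and the first party's private variables. For all $\alpha,\alpha',\beta,\beta'$,*
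$$\mathrm{TV}(\mathsf Q_{\alpha,\beta},\mathsf Q_{\alpha,\beta'})\le2H(\mathsf P_{\alpha,\beta},\mathsf P_{\alpha',\beta'}).$$

*Proof.* Let each party choose between its two inputs by a fair coin. By Lemma 4, the four transcript laws have densities of the form $AB$, $AB'$, $A'B$, $A'B'$ with respect to their mixture. Integrating
$$\sqrt{AA'BB'}\le\tfrac12(A+A')\sqrt{BB'}$$
gives $H^2(\mathsf P_{\alpha,\beta},\mathsf P_{\alpha,\beta'})\le2H^2(\mathsf P_{\alpha,\beta},\mathsf P_{\alpha',\beta'})$.

By Lemma 4 again, the law of the first party's variables given $\Pi$ and $\alpha$ does not depend on the second input. Including these variables therefore leaves the total variation distance unchanged. Now use $\mathrm{TV}\le\sqrt2H$. ∎

### C.2 The proof of Theorem 2

One group of agents receives a random mask, and the other receives the coefficients minus the mask. We show that an algorithm of low information cost does not notice the removal of the key from a typical node's hints. Once that key is removed, the algorithm cannot find the root key.

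**(a) The family.** Let $\zeta=C_1\Lambda$ for a sufficiently large absolute constant $C_1$, and let $b'=b+2$. Set
$$\lambda=\frac L{8\sqrt{b'}\,\zeta G},\qquad h=\Big\lfloor\log_2\frac\lambda{2000\,G^2\mu}\Big\rfloor,\qquad m=\lfloor d/d_0\rfloor.$$
For $c$ large enough, $1\le h\le\Lambda$, $m\ge1$ and $N\le\kappa$. Moreover,
$$2^h\ge\kappa/\Lambda^{O(1)},\qquad m\ge d/\Lambda^{O(1)}.\tag{6}$$

Split $\mathbb R^d$ into $m$ blocks of dimension $d_0$ and a remainder. Give each block its own tree, keys and atoms. From now on, $a$ and $z(\mathbf u)$ collect the coefficients of all blocks. Likewise, $\Phi_a$ is the sum of the block functions, plus $\|\cdot\|^2/8$ on the remainder. Put
$$\Gamma=7\chi\sqrt{b'}\,\zeta,\qquad r=\frac D{2\chi L\sqrt m},\qquad F_a(x)=\lambda r^2\Phi_a(x/r),$$
and let $\mathcal F=\{F_a:\|a\|_\infty\le\Gamma\}$.

This family is convex. By Lemma 1, its members have smoothness constant at most $\lambda(\frac14+G\Gamma)\le\chi L\le\bar L$. Their pairwise distances are at most $2\lambda r\sqrt m\,G\Gamma\le D$.

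If $\|a-z(\mathbf u)\|_\infty\le1/(8G)$, then $F_a$ is $L$-smooth. Sums over disjoint blocks preserve the PL inequality. By Lemma 2 and the choice of $h$, such an $F_a$ satisfies Assumption 2 and has a unique minimizer.

**(b) The inputs.** Divide the agents into a first group of size $n_1=\lfloor n/2\rfloor$, containing agent 1, and a second group of size $n_2=n-n_1$. Let $\sigma=\chi/(8G\zeta)$, and let $Z_1,\dots,Z_n$ be independent standard Gaussian coefficient vectors.

Given any vectors $\alpha,\beta$, agent $i$ receives $F_{a_i}$, where $a_i$ is the coordinatewise clipping to $[-\Gamma,\Gamma]$ of
$$\frac n{n_1}\alpha+\sigma Z_i\quad\text{(first group)},\qquad\frac n{n_2}\beta+\sigma Z_i\quad\text{(second group)}.$$
Regarding the $Z_i$ as private randomness, we are in the setting of Lemma 5.

For the hard distribution, draw all keys independently and uniformly, and draw an independent mask $M\sim\mathcal N(0,b'I)$. Take
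$$(\alpha,\beta)=(M,\,z-M),\qquad z=z(\mathbf u).$$
There are at most $mNb'2^{b(h+1)}=e^{O(\Lambda^2)}$ atoms. A Gaussian union bound gives probability at least $3/4$ to the event $\mathcal E$ that all coordinates of $M/\sqrt{b'}$, of every $Z_i$, and of $n^{-1/2}\sum_iZ_i$ lie in $[-\zeta,\zeta]$.

On $\mathcal E$ no clipping occurs, and
$$\Big\|\frac1n\sum_ia_i-z\Big\|_\infty\le\frac{\sigma\zeta}{\sqrt n}\le\frac1{8G}.$$
Since $F_a$ is affine in $a$, the average cost then satisfies Assumption 2 and has a unique minimizer.

**(c) A bound on Fisher information.** Fix any vector $z'$, and consider the laws $\mathsf P_{\alpha,z'-\alpha}$ indexed by $\alpha$. The transcript is a randomized function of a Gaussian location family. Its score is therefore
$$S=\frac1\sigma\sum_ic_i\,\mathbb E[Z_i\mid\Pi],\qquad c_i\in\{n/n_1,-n/n_2\},\quad|c_i|\le3.$$
Write $\mathcal J_v(\alpha,z')=\mathbb ES_v^2$.

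By Lemma 4, different summands of $S$ are orthogonal, because $\mathbb E\langle Z_i,Z_j\rangle=0$ for $i\ne j$. A distribution with mean $y$ has relative entropy at least $\|y\|^2/2$ with respect to the standard Gaussian. Applying this to the conditional law of $(Z_1,\dots,Z_n)$ gives
$$\sum_i\mathbb E\big\|\mathbb E[Z_i\mid\Pi]\big\|^2\le2I(Z_1,\dots,Z_n;\Pi)=2I(\mathcal S;\Pi)\le2I_0.$$
The last step is valid for every $(\alpha,z')$, since the costs are independent and clipping keeps them in $\mathcal F$. By (6), for $c$ large enough,
$$\sum_v\mathcal J_v(\alpha,z')\le\frac{18I_0}{\sigma^2}\le Q:=10^{-4}\,\frac{mN}b\qquad\text{for all }\alpha,z'.\tag{7}$$

Differentiate the square root of the density along a segment and apply Cauchy–Schwarz. For any vector $w$, this gives
$$H^2\big(\mathsf P_{\alpha,z'-\alpha},\mathsf P_{\alpha+w,z'-\alpha-w}\big)\le\frac{\|w\|^2}8\int_0^1\sum_{v\in\operatorname{supp}w}\mathcal J_v(\alpha+tw,z')\,dt.\tag{8}$$

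**(d) Breaking a tree.** Fix a node $\nu$ in one of the $m$ trees, and write $z=z^-+w+w^+$ as follows.

- $w$ contains the coefficients of hints $1,\dots,b$ of $\nu$.
- $w^+$ contains the coefficients of the locks of $\nu$ and of all atoms of later nodes in the same tree.
- $z^-$ contains the remaining coefficients.

The vector $z^-$ depends only on the keys preceding $\nu$ and on the other trees. In particular, it is independent of this tree's root key.

Say that a block is *solved* if the signs of its root register in $\hat x$ equal its root key, with $\operatorname{sign}0=1$. On the input $(M,z^--M)$, the block of $\nu$ is solved with probability $2^{-b}$. Compare both this input and the hard input with $(M,z-w-M)$ by Lemma 5. Under the hard distribution we obtain
$$\mathbb P(\text{the block of }\nu\text{ is solved})\le2^{-b}+2\,\mathbb EH_\nu+2\,\mathbb EH_\nu^+,\tag{9}$$
where
$$H_\nu=H\big(\mathsf P_{M,z-M},\,\mathsf P_{M+w,z-M-w}\big),\qquad H_\nu^+=H\big(\mathsf P_{M,z^--M},\,\mathsf P_{M-w^+,z^--M+w^+}\big).$$

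**(e) Most hints go unnoticed.** Condition on the keys. Since $\|w\|^2=b$, the event $\langle w,M\rangle/b'>4$ has probability less than $10^{-4}$. Restricted to the complementary event, the law of $M+tw$ has density at most $e^{4.5}$ with respect to the law of $M$, for $0\le t\le1$. Using (8) and $H_\nu\le1$,
$$\mathbb EH_\nu^2\le10^{-4}+12b\,\mathbb E\sum_{v\in\operatorname{supp}w}\mathcal J_v(M,z).$$
The vectors $w$ of different nodes have disjoint supports. Averaging over all $mN$ nodes and using (7),
$$\frac1{mN}\sum_\nu\mathbb EH_\nu^2\le13\cdot10^{-4}.\tag{10}$$

**(f) The rest of a broken tree goes unnoticed.** Condition on the keys preceding $\nu$ and on the other trees, so that $z^-$ is fixed.

Assign each lock in $w^+$ to its own node, and each hint in $w^+$ to the predecessor of its node. Every such atom lists the key of the node to which it is assigned. Indeed, the predecessor of an internal node is its right child, and the predecessor of a leaf $\nu'$ lies in $\mathrm{Left}(\nu')$. Only $\nu$ and later nodes receive atoms, and each receives at most $b'$ atoms of $\operatorname{supp}w^+$.

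Let $\tilde w^+$ come from an independent copy of the keys of $\nu$ and the later nodes. Let $Y$ count the nodes at which the two keys agree. Then
$$|\operatorname{supp}w^+\cap\operatorname{supp}\tilde w^+|\le b'Y,\qquad\langle w^+,\tilde w^+\rangle\le b'Y.$$
The variable $Y$ is binomial with at most $N$ trials and success probability $2^{-b}\le1/(4N)$. Hence $\mathbb E[Ye^Y]\le6N2^{-b}$.

Fix $t\in[0,1]$. Let $\ell_{w^+}$ be the density of $M-tw^+$ with respect to the law of $M$, and put
$$\Xi_v(M)=\mathbb E_{w^+}\big[\mathbf 1\{v\in\operatorname{supp}w^+\}\,\ell_{w^+}(M)\big].$$
Since $\mathbb E_M[\ell_{w^+}\ell_{\tilde w^+}]=\exp(t^2\langle w^+,\tilde w^+\rangle/b')\le e^Y$, we have
$$\sum_v\mathbb E\,\Xi_v^2\le b'\,\mathbb E[Ye^Y]\le6b'N2^{-b}.$$
Together with (7), this yields
$$\mathbb E\!\!\sum_{v\in\operatorname{supp}w^+}\!\!\mathcal J_v(M-tw^+,z^-)=\mathbb E\sum_v\mathcal J_v(M,z^-)\,\Xi_v\le Q\,\mathbb E\max_v\Xi_v\le Q\sqrt{6b'N2^{-b}}.$$
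Apply (8) with $\|w^+\|^2\le b'N$:
$$\mathbb E(H_\nu^+)^2\le10^{-4}\,mN^{5/2}\sqrt{6b'}\;2^{-5\Lambda}\le10^{-4}.\tag{11}$$
The last inequality holds because $mN^{5/2}$ and $\sqrt{6b'}$ are each at most $2^{5\Lambda/2}$.

**(g) Conclusion.** Average (9) over $\nu$, and use (10), (11) and Jensen's inequality. The expected fraction of solved blocks is less than $1/4$. Since $\mathbb P(\mathcal E)\ge3/4$,
$$\mathbb E\big[\mathbf 1_{\mathcal E}\cdot\#\{\text{unsolved blocks}\}\big]\ge m/2.$$
On $\mathcal E$, Lemma 2 shows that each unsolved block contributes at least $(2^{h+1}r)^2$ to $\|\hat x-x^*\|^2$. Thus some fixed function set arising on $\mathcal E$ has
$$\mathbb E\|\hat x-x^*\|^2\ge2m4^hr^2=\frac{4^hD^2}{2\chi^2L^2}.$$
For this set, Lemma 1 gives $f(0)-f^*\le4\lambda r^2mG2^h\le Lmr^22^h$. The same expectation is therefore also at least $2^{h+1}(f(0)-f^*)/L$. Both bounds of Theorem 2 now follow from (6), for $c$ large enough. ∎
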